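# Complete Dictionary Learning via $\ell_p/\ell_q$ Maximization: The Exact Range of Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to find sparse representations is to maximize a high-order norm while holding a low-order norm fixed. Shen, Xue, Zhang, Letaief and Lau proved that $\ell_p$-norm maximization under an $\ell_2$ constraint recovers a Bernoulli-Gaussian dictionary, guided by the principle that any pair of orders should promote sparsity. We determine exactly how far this principle extends when both norms are measured on the data. For each constraint order $q$ and sparsity level $\theta$, there is a dimension-independent critical exponent $p^*(q,\theta)$. Below it, the $\ell_p/\ell_q$ ratio recovers an atom of any invertible dictionary. Above it, recovery fails even with unlimited data. The exponent is infinite for $q\le2$ and finite for $2<q\le4$, where we give it explicitly for all $\theta\le1/2$. For $q>4$, no $p$ works, and the atoms are strict local *minimizers*. The proof rests on a sharp $L_p$–$L_q$ Khintchine inequality for Gaussian scale mixtures. For orthogonal dictionaries, we also show that Gaussian noise never destroys recovery when $p\ge2$, can destroy it when $p<2$, and restores it for every failing pair with $q>2$ once it is strong enough.

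## 1 INTRODUCTION

*Complete dictionary learning* asks for a square matrix $D_0$ and sparse coefficients $X_0$ that explain the data $Y=D_0X_0$. Since the rows of $X_0$ are sparse vectors in the row space of $Y$, one looks for vectors $a$ that make $a^*Y$ sparse [12, 13]. The main design choice is the measure of sparsity.

Early guarantees used the $\ell_1$-norm [12, 13]. Zhai et al. [17] instead maximized the $\ell_4$-norm, and Shen et al. [11] extended their guarantee to every integer $p>2$, with or without Gaussian noise. Shen et al. explain this success by a broader principle: a higher-order norm, maximized under any lower-order norm constraint, should yield sparse solutions. Their theorems vary the upper order and keep the lower order at $2$.

The principle is immediate for norms of $D_0^*a$, but these depend on the unknown dictionary. The version that can be computed from data maximizes $\|a^*Y\|_p$ subject to $\|a^*Y\|_q=1$. It has the advantage of being invariant under invertible changes of the dictionary, so it needs no preconditioning. This raises three questions:

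- Which pairs $p>q$ recover the dictionary?
- How does the answer depend on the sparsity level and the dimension?
- Which pairs keep the robustness to noise proved in [11]?

Known moment comparisons [2, 6] settle the population problem for $q\le2\le p$, where an atom both maximizes the numerator and minimizes the denominator. For $q>2$, an atom maximizes both, and those comparisons do not decide the ratio.

### 1.1 Contributions

- We prove that one inequality for mixtures of two atoms decides recovery in every dimension. This gives a critical exponent $p^*(q,\theta)$, with matching recovery and impossibility results.
- We compute $p^*$. The constraint order can be raised from $2$ to $4$ and no further. The integer pairs with $q>2$ that work at every sparsity level are exactly $q=3$, $p\le9$ and $q=4$, $p\le6$.
- We show that $p=2$ is the exact boundary for robustness to Gaussian noise. For $p\ge q+2$, we also show that the Bernoulli-Gaussian model is the worst case among all Gaussian scale mixtures.

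### 1.2 Notations and Terminologies

**Norms:** For a vector, $\|\cdot\|_\rho$ is the $\ell_\rho$ (quasi-)norm. For a scalar random variable, $\|U\|_\rho=(\mathbb E|U|^\rho)^{1/\rho}$. Transposition is written $a^*$.

**Exponents:** The orders $p>q>0$ are real. We put $s=p/2$, $t=q/2$ and
$$R(U)=R_{s,t}(U)=\|U\|_s/\|U\|_t .$$
For $p>2$, we write $C_p=(1-2^{1-p/2})^{-1}$, which is the sharpness constant of [11].

**Distributions:** The variables $b,b_1,b_2,\dots$ are independent $\mathrm{Ber}(\theta)$ with $\theta\in(0,1)$. Independently of them, $g,g_1,g_2,\dots$ are i.i.d. $\mathcal N(0,1)$, and $\gamma_p=\|g\|_p$. The law of $bg$ is $\mathcal{BG}(\theta)$.

## 2 $\ell_p/\ell_q$ MAXIMIZATION BASED COMPLETE DICTIONARY LEARNING

### 2.1 Problem Formulation

Let $X_0\in\mathbb R^{n\times r}$ have i.i.d. $\mathcal{BG}(\theta)$ entries. We observe $Y=D_0X_0+G$, where $G$ is independent of $X_0$ and has i.i.d. $\mathcal N(0,\eta^2)$ entries. If $\eta=0$, then $D_0$ is any invertible matrix. If $\eta>0$, it is orthogonal, as in [11]. We study
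$$\mathscr P_{p,q}:\qquad \underset{a\ne0}{\text{maximize}}\quad\frac{\|a^*Y\|_p}{\|a^*Y\|_q}.$$

Put $z=D_0^*a/\|D_0^*a\|_2$. We call $z=\pm e_i$ the *atoms*. The error $\mathrm{err}(a)=1-\|z\|_\infty^2$ vanishes exactly at the atoms.

Conditionally on the support, a linear combination of Bernoulli-Gaussian variables is Gaussian [6, 11]. The population objective is therefore
$$\frac{\|\sum_iz_ib_ig_i+\eta g\|_p}{\|\sum_iz_ib_ig_i+\eta g\|_q}=\frac{\gamma_p}{\gamma_q}\,R(S+\eta^2)^{1/2},\qquad S=\sum_iz_i^2b_i. \tag{1}$$
For $q=2$ the denominator is constant, and we obtain the population problem of [11] over the sphere.

We say that $\mathscr P_{p,q}$ **succeeds** if for every $\delta>0$ there is $C=C(p,q,\theta,\eta,\delta)$ with the following property. For all $n\ge2$, all $D_0$ and all $r\ge Cn^{\max(1,p/2)}$, with probability at least $1-r^{-1}$, every global maximizer has error at most $\delta$.

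We say that it **fails** if, for some $\delta>0$ and $C$, the same statement holds with error *at least* $\delta$. Thus more samples cannot repair a failure.

### 2.2 Statistical Justification and Its Limits

An atom is at least as good as every mixture of two atoms in the noiseless objective exactly when
$$\Big(\theta+(1-\theta)\big(w^{p/2}+(1-w)^{p/2}\big)\Big)^{1/p}\le\Big(\theta+(1-\theta)\big(w^{q/2}+(1-w)^{q/2}\big)\Big)^{1/q} \tag{2}$$
for all $w\in[0,1]$. Let $p^*(q,\theta)$ be the supremum of the $p\ge q$ for which this holds.

**Theorem 2.1.** *Let $\eta=0$. Then $\mathscr P_{p,q}$ succeeds if $q<p<p^*(q,\theta)$, and fails if $p>p^*(q,\theta)$. For every $n\ge2$, the atoms are global maximizers of (1) if and only if $p\le p^*(q,\theta)$.*

*Remark.* The same population threshold applies when the sum of the row ratios is maximized over the orthogonal group, with $D_0$ orthogonal. For $p\le p^*$, apply the theorem to each row. For $p>p^*$, a rotation of two atoms in their plane improves both rows. The theorem is proved in Section B.3.

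**Theorem 2.2.** *The critical exponent is as follows.*

1. *If $q\le2$, then $p^*=\infty$. If $q>4$, then $p^*=q$.*
2. *Suppose that $2<q\le4$ and $\theta\le1/2$, or that $2<q\le3$ and $\theta$ is arbitrary. Then $p^*$ is the unique root $p>q$ of*
$$\big(\theta+(1-\theta)2^{1-p/2}\big)^{1/p}=\big(\theta+(1-\theta)2^{1-q/2}\big)^{1/q}. \tag{3}$$
*As $\theta\to0$, we have $p^*\sim\frac{2q}{q-2}\log_2\frac1\theta$.*
3. *If $q=4$ and $\theta\ge1/2$, then $p^*=4+2/\theta$.*
4. *Let $2<q\le4$ and $p>q$. Then $p\le p^*(q,\theta)$ for every $\theta$ if and only if $pC_p\le qC_q$. Moreover, $6\le p^*(q,\theta)<\infty$.*

*Remark.* Section A contains the proof. For $3<q<4$ and $\theta>1/2$, we have no simpler description of $p^*$ than (2). Table 1 evaluates the formulas. For example, at $\theta=0.3$ the ratio $\ell_9/\ell_4$ succeeds and $\ell_{10}/\ell_4$ fails.

*Table 1: The critical exponent, rounded to one decimal.*

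| | $\theta=0.1$ | $\theta=0.3$ | $\theta=0.5$ | $\theta\to1$ |
|---|---|---|---|---|
| $q=3$ | 22.5 | 15.5 | 12.7 | 9.5 |
| $q=4$ | 14.7 | 9.9 | 8 | 6 |

The failures can be severe.

**Proposition 2.1.** *Let $\eta=0$.*

1. *If $p>q>4$ and $n\ge2$, every atom is a strict local minimizer of (1) over the sphere.*
2. *Fix $q>2$, $\theta$ and $\delta\in(0,1)$. For all sufficiently large $p$ and $n$, every global maximizer of (1) has error at least $1-\delta$.*

Two lemmas explain Theorem 2.1. The first is the reason that two atoms suffice. It lets us replace an arbitrary summand by a multiple of a Bernoulli variable.

**Lemma 2.1** (Replacement). *Let $1<t\le2$ and $s\ge t+1$. Let $U,U',V$ be nonnegative random variables with finite, nonzero $s$-th moments, and let $V$ be independent of $U$ and of $U'$. Suppose that $U'$ takes only one nonzero value, that $\mathbb EU'^t=\mathbb EU^t$, and that $\mathbb EU'^s\ge\mathbb EU^s$. Then*
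$$R(U+V)\le\max\{R(U'+V),\,R(V)\}.$$

The second is a standard concentration estimate, compare [7].

**Lemma 2.2** (Concentration). *Let $X\in\mathbb R^{n\times r}$ have i.i.d. entries from a fixed centered subgaussian law, and let $x$ be its first column. For $\rho,\epsilon>0$ there is $C$ such that, if $r\ge Cn^{\max(1,\rho/2)}$, then with probability at least $1-(2r)^{-1}$,*
$$\sup_{\|z\|_2=1}\Big|\tfrac1r\|z^*X\|_\rho^\rho-\mathbb E|z^*x|^\rho\Big|\le\epsilon.$$

## 3 ROBUSTNESS

### 3.1 Gaussian Noise

For $q=2$, noise does not change the population maximizers [11]. For other constraints it can change them in either direction.

**Theorem 3.1.** *Let $\eta>0$.*

1. *If $p\ge2$ and $q<p\le p^*(q,\theta)$, then $\mathscr P_{p,q}$ succeeds.*
2. *If $q<p<2$, then for every sufficiently small $\eta$ there is a $\theta$ for which $\mathscr P_{p,q}$ fails.*
3. *If $p>q>2$ and $\eta^2\ge p/2-1$, then $\mathscr P_{p,q}$ succeeds for every $\theta$.*

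*Remark.* For instance, $\ell_6/\ell_5$ fails on clean data at every sparsity level, but succeeds after noise of variance $2$ is added. Section B.4 gives the proof.

### 3.2 Gaussian Scale Mixtures

A *Gaussian scale mixture* is a variable $\sqrt V g$ with $V\ge0$ independent of $g$. Laplace, Student and Bernoulli-Gaussian variables are examples.

**Theorem 3.2.** *Let $2<q\le4$ and $p\ge q+2$. Let $x_1,\dots,x_n$ be independent Gaussian scale mixtures with $0<\|x_i\|_p<\infty$, not necessarily identically distributed.*

1. *Suppose that $p\le p^*(q,\theta)$ and that each $x=x_i$ satisfies*
$$\|x\|_p\le\frac{\gamma_p}{\gamma_q}\,\theta^{\frac1p-\frac1q}\,\|x\|_q .$$
*Then every linear combination of the $x_i$ satisfies the same inequality. For $p>p^*(q,\theta)$, this is false already for two $\mathcal{BG}(\theta)$ variables.*
2. *The inequality*
$$\frac{\|\sum_iz_ix_i\|_p}{\|\sum_iz_ix_i\|_q}\le\max_i\frac{\|x_i\|_p}{\|x_i\|_q}$$
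*holds for all such families and all $z\ne0$ if and only if $pC_p\le qC_q$.*

*Remark.* The proof is in Section B.2. It does not cover general scale mixtures with $p<q+2$. Theorems 2.1 and 3.1 have no such restriction.

## 4 RELATED WORKS

**Norm ratios:** Maximizing a ratio of norms goes back to Wiggins's minimum entropy deconvolution [15] and Gray's variable norm deconvolution [8]. Donoho [5] justified such objectives through the idea that mixing independent sources makes them more Gaussian. In dictionary learning, the guarantees of [11, 16, 17] all use an $\ell_2$ constraint, and our negative results do not contradict them. Auddy and Yuan [1] show that kurtosis maximization fails with too few samples. The failures here persist with infinitely many.

**Sharp moment comparison:** The closest result is due to Averkamp and Houdré [2] and to Eskenazis, Nayar and Tkocz [6, Theorem 3]. For i.i.d. Gaussian scale mixtures, it says that $\|\sum z_ix_i\|_\rho$ is Schur-convex in $(z_i^2)$ for $\rho\ge2$ and Schur-concave for $0<\rho<2$. This covers $q\le2\le p$. The rest of the noiseless case $q\le2$ follows from Hölder's inequality, and we claim no novelty for it. For random signs, Barański et al. [3] found the optimal $L_p$–$L_4$ constant, where the Gaussian limit is extremal. We know of no earlier determination of the exponents $p>q>2$ for which a single Bernoulli-Gaussian summand is extremal.

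**Techniques:** Reduction to a two-point inequality is familiar from hypercontractivity [4], although our reduction uses a different argument. Comparing laws with prescribed moments by counting sign changes is the classical method of Chebyshev systems [9].

## 5 CONCLUSIONS

The norm-maximization principle of [11] extends to constraint orders up to $4$ and no further. Between $2$ and $4$, the upper order has an exact, dimension-independent limit, which grows only logarithmically in $1/\theta$. These results concern global maximizers. We have not analyzed algorithms for finding them.

## References

[1] A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.

[2] R. Averkamp and C. Houdré. Wavelet thresholding for non-necessarily Gaussian noise: idealism. *Annals of Statistics*, 31, 2003.

[3] A. Barański, D. Murawski, P. Nayar, and K. Oleszkiewicz. On the optimal $L_p$–$L_4$ Khintchine inequality. arXiv:2503.11869, 2025.

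[4] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20, 1970.

[5] D. Donoho. On minimum entropy deconvolution. In *Applied Time Series Analysis II*, 1981.

[6] A. Eskenazis, P. Nayar, and T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. *Annals of Probability*, 46, 2018.

[7] A. Giannopoulos and V. Milman. Concentration property on probability spaces. *Advances in Mathematics*, 156, 2000.

[8] W. Gray. Variable norm deconvolution. Stanford Exploration Project, Report 14.

[9] S. Karlin and W. Studden. *Tchebycheff Systems*. Interscience, 1966.

[10] G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*. Springer, 1976.

[11] Y. Shen, Y. Xue, J. Zhang, K. B. Letaief, and V. Lau. Complete dictionary learning via $\ell_p$-norm maximization. arXiv:2002.10043, 2020.

[12] D. Spielman, H. Wang, and J. Wright. Exact recovery of sparsely-used dictionaries. In *COLT*, 2012.

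[13] J. Sun, Q. Qu, and J. Wright. Complete dictionary recovery over the sphere I. *IEEE Transactions on Information Theory*, 63, 2017.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] R. Wiggins. Minimum entropy deconvolution. *Geoexploration*, 16, 1978.

[16] Y. Xue, V. Lau, and S. Cai. Efficient sparse coding using hierarchical Riemannian pursuit. arXiv:2104.10314, 2021.

[17] Y. Zhai, Z. Yang, Z. Liao, J. Wright, and Y. Ma. Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. *Journal of Machine Learning Research*, 21, 2020.

# Supplementary Materials

## A The Critical Exponent

For a random variable $S\in[0,1]$ with mean $\theta$, define
$$N_\rho(S)=(\mathbb ES^\rho/\theta)^{1/\rho},\qquad\text{so that}\qquad R(S)/R(b)=N_s(S)/N_t(S).$$
Clearly $N_\rho\ge1$ for $\rho\le1$, and $N_\rho\le1$ for $\rho\ge1$.

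Suppose that $S$ is not $\mathrm{Ber}(\theta)$. By Hölder's inequality, $v\mapsto\log N_{1/v}$ is strictly convex unless $S$ has a single nonzero value $y<1$. In that case it equals $(1-v)\log y$, which is strictly increasing. In both cases,
$$N_{\rho_2}<\max\{N_{\rho_1},N_{\rho_3}\}\qquad\text{for }0<\rho_1<\rho_2<\rho_3. \tag{4}$$
Taking $\rho_1=t$, $\rho_2=s$ and $\rho_3>\max(s,1)$ gives
$$N_s<N_t\qquad\text{if }t\le1. \tag{5}$$

Write $N_\rho(w)$ for $N_\rho(wb_1+(1-w)b_2)$. Inequality (2) says that $N_s(w)\le N_t(w)$. By (4) and continuity, it holds for all $w$ exactly when $p\le p^*$. By symmetry, it is enough to consider $w\le1/2$.

### A.1 Proof of Proposition 2.1

*Part 1.* By scale invariance, consider $z=(1,\zeta)$ with $\zeta\to0$, and put $T=\sum_{i\ge2}\zeta_i^2b_i$. Then
$$\theta^{-1}\mathbb E(b_1+T)^\rho=\mathbb E(1+T)^\rho+\tfrac{1-\theta}{\theta}\mathbb ET^\rho .$$
For $\rho>2$, the last term is $o(\|\zeta\|_2^4)$. Also,
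$$\log\|1+T\|_\rho=\log(1+\mathbb ET)+\tfrac{\rho-1}{2}\operatorname{Var}T+O(\|\zeta\|_2^6).$$
Since $s>t>2$, we obtain
$$\log R(b_1+T)-\log R(b)=\tfrac{s-t}{2}\,\theta(1-\theta)\|\zeta\|_4^4+o(\|\zeta\|_2^4).$$
This is positive for small $\zeta\ne0$.

*Part 2.* If some $z_i^2\ge\delta$, Jensen's inequality conditional on $b_i$ gives
$$\|S\|_t\ge\|\theta+z_i^2(b-\theta)\|_t\ge\|\theta+\delta(b-\theta)\|_t=:\theta_1>\theta .$$
Hence $R(S)\le1/\theta_1$. By the law of large numbers, the average $\bar S$ of $n_0$ Bernoulli variables has $\|\bar S\|_t<\theta_1$ for some $n_0$. Since $\|\bar S\|_s\to1$ as $s\to\infty$, we have $R(\bar S)>1/\theta_1$ for all large $s$. This competitor is available whenever $n\ge n_0$. ∎

### A.2 A Monotonicity Lemma

Let $1<t\le2$. Put $\tau=t-1$, $\sigma=s-1$ and $d=s-t$. For $0<w<1/2$ and $u=1-w$, define
$$P=(u^\tau-w^\tau)-(u^\sigma-w^\sigma),\qquad Q=u^\sigma w^\tau-u^\tau w^\sigma>0,\qquad K=P/Q.$$
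The function $F(w)=\log N_t(w)-\log N_s(w)$ satisfies $F(0)=0$. Differentiating and using $u+w=1$ gives
$$F'(w)=\frac{(1-\theta)\,Q}{N_t^tN_s^s}\,\big(1-\theta-\theta K(w)\big). \tag{6}$$

**Lemma A.1.** *If $d\ge2$, then $K$ is nondecreasing on $(0,1/2)$. If $\tau=1$ and $1\le d\le2$, then $K$ is nonincreasing.*

*Proof.* **A formula for the sign of $K'$.** Let $\alpha=(w^\tau-w^\sigma)/Q$ and $\beta=(u^\tau-u^\sigma)/Q$. Then $K=\beta-\alpha$, and
$$\alpha u^\rho-\beta w^\rho=1\qquad\text{for }\rho\in\{\tau,\sigma\}.$$
Put $x=w/u\in(0,1)$ and $h(\rho)=\rho x^\rho/(1-x^\rho)$, so that $h(-\rho)=\rho/(1-x^\rho)$. Differentiate the last display in $w$ and divide by $u^\rho-w^\rho$:
$$\alpha'-K'\frac{x^\rho}{1-x^\rho}=\frac\alpha u\,h(-\rho)+\frac\beta w\,h(\rho).$$
Subtracting the equation for $\tau$ from that for $\sigma$ shows that $K'$ has the sign of
$$\frac\alpha u\big[h(-\sigma)-h(-\tau)\big]-\frac\beta w\big[h(\tau)-h(\sigma)\big]. \tag{7}$$
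Set
$$\kappa=\frac{h(-\tau)-h(d)}{\tau+d},\qquad\omega=\frac{\sigma(1-x^d)}{1-x^\sigma}>0.$$
Clearing denominators verifies that
$$h(-\sigma)-h(-\tau)=\omega(1-\kappa),\qquad h(\tau)-h(\sigma)=x^\tau\omega\kappa.$$
Multiplying (7) by $uwQ/(w^\tau\omega)$, we find that $K'$ has the sign of
$$T(\tau)=w(1-w^d)(1-\kappa)-u(1-u^d)\kappa .$$

**Reduction to $\tau=1$.** Fix $w$ and $d$. The function $y/(e^y-1)$ is convex on $\mathbb R$, so $h$ is convex. Now $-\kappa$ is the slope of its chord over $[-\tau,d]$. Hence $\kappa$ is nondecreasing in $\tau$, and $T(\tau)\ge T(1)$. Moreover, $(1+d)(1-x)(1-x^d)\,T(1)$ equals
$$\Xi(d)=w(1-w^d)\big[d(1-x)-x(1-x^d)\big]-u(1-u^d)\big[1-x^d-d(1-x)x^d\big].$$

**The sign of $\Xi$.** Regard $d$ as a real variable. At $d=-1$, both brackets vanish. At $d=1$, both products equal $uw(1-x)^2$. At $d=2$, both equal $w(1+u)(1+w)(1-x)^2$. Thus $-1$, $1$ and $2$ are zeros of $\Xi$.

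Put $l_1=\log(1/u)$, $l_2=\log(1/x)$ and $l_3=l_1+l_2=\log(1/w)$. The Laplace transform of $\mathbf 1_{[0,l]}$ is $(1-e^{-ld})/d$. Therefore $\Xi(d)/d^2=\int_0^\infty f(v)e^{-dv}\,\mathrm dv$, where
$$f=(1-x)\big(w\mathbf 1_{[0,l_3]}+u\mathbf 1_{[l_2,l_3]}\big)-\big(wx\mathbf 1_{[0,l_3]}+u\mathbf 1_{[0,l_1]}\big)*\mathbf 1_{[0,l_2]} .$$
The first factor of the convolution is nonnegative and nonincreasing on $[0,\infty)$. So the convolution increases up to $l_2$ and is nonincreasing afterwards.

It follows that $f$ is nonincreasing on $(0,l_2)$, nondecreasing on $(l_2,l_3)$, and nonpositive beyond $l_3$. Its signs form a subsequence of $+,-,+,-$. By Lemma C.1, the three zeros found above are simple and are the only real zeros of $\Xi(d)/d^2$. Since $\Xi(d)\to+\infty$ as $d\to\infty$, we have $\Xi\ge0$ on $[2,\infty)$ and $\Xi\le0$ on $[1,2]$. ∎

### A.3 Proof of Theorem 2.2

*Part 1* follows from (5) and Proposition 2.1(1).

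For the other parts, let $1<t\le2$. Since $N_t(1/2)<1$ and $N_\rho(1/2)\to1$ as $\rho\to\infty$, the exponent $p^*$ is finite. Define $H_\rho(w)=(1-w^\rho-u^\rho)/\rho$. Then $N_\rho^\rho=1-(1-\theta)\rho H_\rho$, and Bernoulli's inequality gives $N_t^s\ge1-(1-\theta)sH_t$. Thus
$$H_s(w)\ge H_t(w)\quad\Longrightarrow\quad N_s(w)\le N_t(w)\ \text{ for every }\theta. \tag{8}$$

Let $B(\rho)=H_\rho(1/2)=(1-2^{1-\rho})/\rho$. The function $\rho^2B'(\rho)=2^{1-\rho}(1+\rho\log2)-1$ is strictly decreasing, and $B(2)=B(3)=1/4$. So $B$ increases up to a point of $(2,3)$ and then decreases to $0$.

*Part 2.* We first check that $N_{t+2}\le N_t$ at $w=1/2$.

- If $\theta\le1/2$, then $N_2^4-N_4^4=(1-\theta)(1-2\theta)/8\ge0$. By (4), $N_4\le N_2\le N_t$. Applying (4) again gives $N_{t+2}\le N_t$.
- If $t\le3/2$, then $B(t)\le B(3/2)<1/5<B(7/2)\le B(t+2)$, and (8) applies.

By (4), there is exactly one $s>t$ with $N_s(1/2)=N_t(1/2)$. It satisfies $s\ge t+2$, and (2) fails at $w=1/2$ for every larger exponent. For this $s$, Lemma A.1 and (6) show that $F$ is first nondecreasing and then nonincreasing. Since $F(0)=F(1/2)=0$, we get $F\ge0$. Hence $p^*=2s$.

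As $\theta\to0$, this root tends to infinity, because a finite limit point $s\ge t+2$ would satisfy $2^{1/s-1}=2^{1/t-1}$. Consequently
$$\max\{\theta^{1/s},1/2\}+o(1)=N_s(1/2)=N_t(1/2)\to2^{1/t-1}>1/2.$$
This gives $s\sim\frac t{t-1}\log_2\frac1\theta$.

*Part 3.* Here $\tau=1$, and $K(0+)=s-3$ for $s>3$. At $s=2+1/\theta$, we have $1<d\le2$. Lemma A.1 gives $K\le(1-\theta)/\theta$, so $F\ge0$ by (6). For larger $s$, (6) shows that $F<0$ near $0$.

*Part 4.* The condition $pC_p\le qC_q$ means $B(s)\ge B(t)$. As $\theta\to1$,
$$\log N_\rho(1/2)=-(1-\theta)B(\rho)+O((1-\theta)^2),$$
which proves necessity.

For sufficiency, (4) allows us to take $s$ to be the unique root $s>t$ of $B(s)=B(t)$. This root is at least $3$, so the argument will also give $p^*\ge6$. The function $H_s-H_t$ vanishes at $0$ and $1/2$, and its derivative is $-P$. By (8), it suffices to show that $P$ is first nonpositive and then nonnegative on $(0,1/2)$.

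If $t=2$, then $s=3$ and $P\equiv0$. If $s\ge4$, Lemma A.1 applies. There remains the case $0<\tau<1$ and $2<\sigma<3$. With $y=1-2w$,
$$u^\rho-w^\rho=y\sum_{j\ge0}c_j(\rho)y^{2j},\qquad c_j(\rho)=2^{1-\rho}\binom{\rho}{2j+1}.$$
For $\rho\in\{\tau,\sigma\}$, all these coefficients are positive and they sum to $1$. For $j\ge1$, the ratio
$$\frac{c_{j+1}(\rho)}{c_j(\rho)}=\frac{(2j+1-\rho)(2j+2-\rho)}{(2j+2)(2j+3)}$$
is larger for $\tau$ than for $\sigma$. So once $c_j(\tau)-c_j(\sigma)$ is positive at some $j\ge1$, it stays positive.

The tails $D_j=\sum_{i>j}(c_i(\tau)-c_i(\sigma))$, $j\ge0$, have the same property. Indeed, removing a nonpositive term cannot decrease a tail, and a positive term is followed only by positive terms. Summation by parts gives
$$P=-y(1-y^2)\sum_{j\ge0}D_jy^{2j}.$$
If no $D_j$ is positive, then $P\ge0$. Otherwise, let $j_0$ be the first index with $D_{j_0}>0$. Then $\sum_jD_jy^{2(j-j_0)}$ is nondecreasing in $y$. Since $y$ decreases as $w$ increases, $P$ has the required signs. ∎

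## B Correctness of the Global Maximizers

### B.1 Proof of Lemma 2.1

Put $d=s-t\ge1$. Let $\mathcal D=x\frac{\mathrm d}{\mathrm dx}$ and $L=(\mathcal D-s)(\mathcal D-t)$. The operator $L$ commutes with dilations and annihilates $x^s$ and $x^t$. For smooth $k$,
$$L\big[x^tk(x^d)\big]=d^2x^{t+2d}\,k''(x^d). \tag{9}$$

**A pointwise comparison.** For $\rho\in\{s,t\}$, let $\varphi_\rho(x)=((1+x)^\rho-1)/\rho$ and $\Lambda_\rho=L\varphi_\rho$. From $(\mathcal D-\rho)\varphi_\rho=1-(1+x)^{\rho-1}$, we compute $\Lambda_s(0)=\Lambda_t(0)=0$ and
$$\Lambda_t'(x)=(t-1)(1+x)^{t-3}\big[s-1+(d+1)x\big],$$
$$\Lambda_s'(x)=(s-1)(1+x)^{s-3}\big[t-1-(d-1)x\big].$$
Since $t\le2$, the first bracket is at least $(s-1)(1+x)$. Since $0<t-1\le1$ and $d\ge1$, the second is at most
$$(t-1)\big(1-(d-1)x\big)\le(t-1)(1+x)^{1-d}.$$
Thus $\Lambda_s'\le(s-1)(t-1)(1+x)^{t-2}\le\Lambda_t'$. In particular, $\Lambda_t$ is nonnegative and increasing, and $\Lambda_s\le\Lambda_t$.

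**Averaging over $V$.** Define
$$f_\rho(x)=\tfrac1\rho\,\mathbb E\big[(x+V)^\rho-V^\rho\big],\qquad\lambda=\mathbb EV^s/\mathbb EV^t .$$
For $x>0$, we have $Lf_\rho(x)=\mathbb E[V^\rho\Lambda_\rho(x/V)]$, where the event $V=0$ contributes zero. Hence $Lf_t\ge0$. Also,
$$L(f_s-\lambda f_t)(x)\le\mathbb E\big[(V^d-\lambda)V^t\Lambda_t(x/V)\big]\le\Lambda_t(x\lambda^{-1/d})\,\mathbb E\big[(V^d-\lambda)V^t\big]=0 .$$
The second inequality holds because $\Lambda_t(x/V)$ decreases in $V$.

Write $f_\rho(x)=x^tk_\rho(x^d)$. By (9), $k_t$ is convex and $k_s-\lambda k_t$ is concave. The first tends to $1/t$ at infinity, so it is nonincreasing. The second is bounded below at infinity because $k_s\ge0$, so it is nondecreasing.

**Averaging over $U$.** Let $v$ be the nonzero value of $U'$. Under the probability measure with density $U^t/\mathbb EU^t$, the mean of $U^d$ is $\mathbb EU^s/\mathbb EU^t\le v^d$. Jensen's inequality and the monotonicity just proved give
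$$\mathbb Ef_t(U)\ge\mathbb Ef_t(U'),\qquad\mathbb E(f_s-\lambda f_t)(U)\le\mathbb E(f_s-\lambda f_t)(U').$$
With $\Delta_\rho=\mathbb E(U+V)^\rho-\mathbb E(U'+V)^\rho$, these inequalities say that
$$\Delta_t\ge0,\qquad\Delta_s\le\tfrac st\lambda\Delta_t .$$

**Conclusion.** Put $M=\max\{R(U'+V),R(V)\}$ and $m=\mathbb E(U'+V)^t\ge\mathbb EV^t$. Then
$$\lambda=R(V)^s(\mathbb EV^t)^{s/t-1}\le M^sm^{s/t-1}.$$
By convexity of $m\mapsto m^{s/t}$,
$$\mathbb E(U+V)^s\le M^s\Big(m^{s/t}+\tfrac st\,m^{s/t-1}\Delta_t\Big)\le M^s(m+\Delta_t)^{s/t}=M^s\|U+V\|_t^s.\qquad∎$$

### B.2 Proof of Theorem 3.2

Let $U,V\ge0$ be independent, with $R(U),R(V)\le R(b)=\theta^{1/s-1/t}$. Using fresh Bernoulli variables, set
$$U'=\theta^{-1/t}\|U\|_t\,b_1,\qquad V'=\theta^{-1/t}\|V\|_t\,b_2 .$$
Each has the same $t$-th moment as the variable it replaces, and at least the same $s$-th moment. Two applications of Lemma 2.1 give
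$$R(U+V)\le\max\{R(U'+V'),R(U'),R(V)\}.$$
If $p\le p^*$, the right side is at most $R(b)$ by (2). By induction, the bound $R\le R(b)$ is preserved under finite independent sums.

Now write $x_i=\sqrt{V_i}\,g_i$. Then $\sum z_ix_i$ has the law of $(\sum z_i^2V_i)^{1/2}g$, and the inequality in part 1 follows. Its failure for $p>p^*$ is the definition of $p^*$.

For part 2, choose $\theta\in(0,1]$ with $\max_iR(V_i)=\theta^{1/s-1/t}$. If $\theta=1$, all the $V_i$ are constant and the claim is immediate. Otherwise, apply part 1 and Theorem 2.2(4). The converse also follows from Theorem 2.2(4). ∎

### B.3 Proof of Theorem 2.1

Let $\mathcal K$ be the weak closure of the laws of all sums $\sum_{i\le n}z_i^2b_i$, over all $n$ and all unit vectors $z$. It is a compact set of laws on $[0,1]$ with mean $\theta$. We first reduce the finite-sample statements to population inequalities. Put $c=\eta^2$.

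**Lemma B.1.** *If $R(S+c)<R(b+c)$ for every law in $\mathcal K$ other than $\mathrm{Ber}(\theta)$, then $\mathscr P_{p,q}$ succeeds. If $R(wb_1+(1-w)b_2+c)>R(b+c)$ for some $w\in[0,1]$, then it fails.*

*Proof.* The moments of $S+c$ of orders $s$ and $t$ are continuous and positive on $\mathcal K$. They are therefore bounded above and away from zero, uniformly in $n$. Apply Lemma 2.2 to $X_0+D_0^{-1}G$ with $\rho=p$ and $\rho=q$. For any $\epsilon>0$ and large enough $C$, the empirical ratio is uniformly within $\epsilon$ of (1), with probability at least $1-r^{-1}$.

If $\mathrm{err}(a)\ge\delta$, then
$$\operatorname{Var}S=\theta(1-\theta)\|z\|_4^4\le\theta(1-\theta)(1-\delta).$$
The laws in $\mathcal K$ with this variance bound form a compact set that excludes $\mathrm{Ber}(\theta)$. Under the first hypothesis, their objective values lie below that of an atom by a margin independent of $n$. Taking $\epsilon$ smaller than half this margin proves success.

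For the second statement, note that $|S-b_i|\le\mathrm{err}(a)$ when $|z_i|$ is largest. By continuity, for small enough $\delta$, all vectors with error at most $\delta$ lose to the given mixture by a margin independent of $n$. Taking $\epsilon$ smaller than half this margin proves failure. ∎

Now let $c=0$, and let $S$ have a law in $\mathcal K$ other than $\mathrm{Ber}(\theta)$. If $t\le1$, then $R(S)<R(b)$ by (5).

If $1<t\le2$, put $s^*=p^*/2$. By Theorem 2.2(4), $t+1\le3\le s^*<\infty$. Section B.2 and passage to the limit give
$$N_{s^*}(S)\le N_t(S). \tag{10}$$
By (4), $N_s(S)<N_t(S)$ for $t<s<s^*$.

Finally, if $p>p^*$, some mixture of two atoms violates (2). This includes every pair with $t>2$. Lemma B.1 completes the proof. ∎

### B.4 Proof of Theorem 3.1

We verify the hypotheses of Lemma B.1. Let $c=\eta^2>0$ and $m_\rho=\mathbb E(b+c)^\rho$. Let $S$ have a law in $\mathcal K$ other than $\mathrm{Ber}(\theta)$. Comparison with the chord shows that
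$$\mathbb E\chi(S+c)<\mathbb E\chi(b+c)\quad\text{for every }\chi\text{ strictly convex on }[c,1+c]. \tag{11}$$

*Part 1.* If $t\le1\le s$, then (11) gives $\|S+c\|_s\le\|b+c\|_s$ and $\|S+c\|_t\ge\|b+c\|_t$. At least one of these is strict, as required.

Let $1<t\le2$. We first treat $s=s^*$. Put $v=N_t(S)\in(0,1)$. By (10), Lemma 2.1 applies with $U=S$, $U'=vb$ and $V=c$. Since $R(c)=1$, it gives
$$R(S+c)\le R(vb+c)=R(b+c/v)<R(b+c).$$
The last step holds because
$$\frac{\mathrm d}{\mathrm dc}\log R(b+c)=\frac{m_{s-1}}{m_s}-\frac{m_{t-1}}{m_t}<0,$$
by strict log-convexity of $\rho\mapsto m_\rho$.

Now let $t<s<s^*$. Put $\lambda=\|S+c\|_t/\|b+c\|_t$, which is less than $1$ by (11), and
$$\Gamma(\rho)=\mathbb E(S+c)^\rho-\mathbb E\big(\lambda(b+c)\big)^\rho .$$
Then $\Gamma(0)=\Gamma(t)=0$, and we have just shown that $\Gamma(s^*)<0$.

Choose a nonzero linear combination $\chi$ of $1,y^t,y^s,y^{s^*}$ with a zero at $\lambda c$ and a double zero at $\lambda(1+c)$. By Lemma C.1, its four coefficients alternate in sign, and these are all its positive zeros, with multiplicity. After rescaling,
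$$\chi(y)=A_0-A_1y^t+y^s-A_2y^{s^*},\qquad A_0,A_1,A_2>0 .$$
Thus $\chi\le0$ on $[\lambda c,\infty)$, which contains the range of $S+c$. Also $\chi(\lambda(b+c))=0$. It follows that
$$\Gamma(s)-A_2\Gamma(s^*)=\mathbb E\chi(S+c)\le0.$$
Hence $\Gamma(s)<0$, which is the inequality $R(S+c)<R(b+c)$.

*Part 2.* Let $\psi=\varphi_s-\varphi_t$, with $\varphi_\rho(x)=((1+x)^\rho-1)/\rho$ as before. For fixed $c$ and $\theta\to0$,
$$\log R\big(\tfrac{b_1+b_2}2+c\big)-\log R(b+c)=\theta\Big[2\psi\big(\tfrac1{2c}\big)-\psi\big(\tfrac1c\big)\Big]+O(\theta^2).$$
As $c\to0$, the bracket is asymptotic to $(2^{1-s}-1)c^{-s}/s$. This is positive because $s<1$. So the mixture wins for each small $c$, once $\theta$ is small enough.

*Part 3.* Put $d=s-t$. Since $c\ge s-1$,
$$d\log(1+1/c)<\frac d{s-1}<\log\frac{s-1}{t-1}.$$
For $y\ge c$, this gives
$$(s-1)y^dm_t>(t-1)(1+c)^dm_t\ge(t-1)m_s.$$
Therefore $\chi(y)=\frac{y^s}{sm_s}-\frac{y^t}{tm_t}$ is strictly convex on $[c,1+c]$. With $\mu_\rho=\mathbb E(S+c)^\rho/m_\rho$, inequality (11) and Bernoulli's inequality yield
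$$\mu_s<1+\tfrac st(\mu_t-1)\le\mu_t^{s/t}.$$
This is again $R(S+c)<R(b+c)$. ∎

## C Technical Lemmas

**Lemma C.1** (Descartes–Laguerre rule of signs [10, Part V, Chapter 1]). *Count zeros with multiplicity.*

1. *A nonzero sum $\sum_iA_iy^{\rho_i}$ with $\rho_1<\dots<\rho_k$ has at most as many positive zeros as $(A_i)$ has sign changes.*
2. *Let $f$ be piecewise continuous, compactly supported and not almost everywhere zero. Then $d\mapsto\int f(v)e^{-dv}\,\mathrm dv$ has at most as many real zeros as $f$ has sign changes.*

**Proof of Lemma 2.2.** By [14, Theorem 4.4.5], a fixed $n\times k$ submatrix of $X$ has operator norm at most $C'(\sqrt n+\sqrt k+v)$ with probability at least $1-2e^{-v^2}$. Take $v^2=4k\log(er/k)$ and a union bound over all column subsets. The total failure probability is at most
$$2\sum_{k=1}^r(er/k)^{-3k}\le2r(er)^{-3}\le\frac1{4r}.$$
Let $y_1\ge\dots\ge y_r$ be the absolute entries of $z^*X$. On the resulting event, for every unit vector $z$ and every $k$,
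$$k\,y_k^2\le\sum_{j\le k}y_j^2\le C_0\big(n+k\log(er/k)\big). \tag{12}$$

**Large entries.** For $r\ge n$, (12) gives $\sum_jy_j^2\le2C_0r$. So at most $\kappa r$ entries exceed a level $T\ge1$, where $\kappa=2C_0/T^2$ and $T$ is large enough that $\kappa\le1$. Using the second inequality in (12) for $\rho\le2$ and the bound on $y_k$ for $\rho>2$, we get
$$\frac1r\sum_{y_j>T}y_j^\rho\le\begin{cases}C_0\big(n/r+\kappa\log(e/\kappa)\big),&\rho\le2,\\[2pt] C_1\big(n^{\rho/2}/r+\int_0^\kappa\log^{\rho/2}(e/v)\,\mathrm dv\big),&\rho>2.\end{cases}$$
Choosing $T$ and then $C$ large makes this at most $\epsilon/4$. The corresponding population tail is also at most $\epsilon/4$ for large $T$, because $z^*x$ is subgaussian uniformly in $z$.

**Truncated entries.** The function $\psi(y)=\min(|y|,T)^\rho$ is bounded and uniformly continuous. Hence $|\psi(y)-\psi(y')|\le\epsilon/16+M(y-y')^2$ for some constant $M$. By (12), the empirical and population averages of $\psi$ each change by at most $\epsilon/8$ when $z$ moves by a sufficiently small constant distance.

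A net of the sphere with that mesh has at most $e^{C_2n}$ points. By Hoeffding's inequality, the two averages differ by at most $\epsilon/4$ throughout the net, except with probability $2e^{C_2n-c_3r}$. This is at most $1/(4r)$ for large $C$. Adding the errors proves the lemma. ∎
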